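# A second efficiency bound for partially linear regression with longitudinal data and rough time effects

Claude

*Autonomous unpublished manuscript*

## Summary

In the partially linear model for longitudinal data with a smooth time effect, the semiparametric efficiency bound can be attained without knowing the within-subject covariance. We determine how far this extends when the time effect and the covariate mean range over Hölder balls with exponents $\alpha,\gamma\in(0,1]$. The link is the identity, the number of visits is fixed, and the visit times have a positive Lipschitz density.

Suppose that the errors and covariates are Gaussian with nondegenerate nugget effects, and that every linear combination of the covariates is correlated with the covariates at other visits. If $\alpha+\gamma>1/2$, the asymptotic minimax variance is the usual bound. If $\alpha+\gamma<1/2$, the rate is still root-$n$, in contrast to independent data, but the minimax variance jumps to a strictly larger matrix determined by an integral equation. Both values are attained by estimators that need neither normality nor known covariances. Below the threshold, a minimax estimator can also be efficient at all smooth models if $\max(\alpha,\gamma)>1/4$, and cannot if $\max(\alpha,\gamma)<1/4$. If instead the covariates are at least as regular in mean square as Brownian motion, there is no jump.

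*Some key words*: Adaptation; Instrumental variable; Minimax lower bound; Nugget effect; Partially linear model; Semiparametric efficiency.

## 1. Introduction

Efficient estimation in marginal partially linear models depends on the within-subject covariance (Lin & Carroll, 2001; Wang et al., 2005). Li (2011) showed that the information bound of Wang et al. (2005) is still reached when this covariance is estimated nonparametrically. Related results for other mean structures and covariance estimators include Cheng et al. (2014), Cheng et al. (2016) and Jia et al. (2019). These papers assume smooth mean functions. Young & Shah (2024) allow general regression methods, but need the product of two regression errors to be of smaller order than $n^{-1/2}$.

For independent data the role of smoothness is well understood. With a scalar nonparametric argument, root-$n$ estimation is possible when the Hölder exponents of the two nuisance regressions have sum greater than $1/2$ (Donald & Newey, 1994; Newey & Robins, 2018). Robins et al. (2009) showed, for the closely related expected conditional covariance, that this rate is lost when the sum is smaller. Ritov & Bickel (1990) and Robins & Ritov (1997) showed that information bounds need not be attainable without smoothness.

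Li (2011, §2) treats the covariate as a random process, separates the error covariance into a smooth part and a nugget effect, and observes that independent subjects prevent confounding between mean and covariance. We show that a local form of this confounding remains, and that it sets the limit to his result. Rapid oscillations shared by the time effect and the covariate mean look like a correlation between two nugget effects. They destroy part of the information about the regression coefficient, and comparisons between different visits preserve the rest.

For the identity link and Gaussian data, under an integrability condition on the inverse covariance of the covariate, we calculate the remaining information exactly. The lower bound applies to all estimators, even those that know every covariance, and it is attained by one that knows none. We also find when an estimator can be minimax for rough functions and efficient for smooth ones. To our knowledge, neither the root-$n$ rate below the threshold $1/2$ nor the bound has been obtained before in this model.

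Several of our tools are borrowed. Rough means that imitate noise give lower bounds in variance estimation (Wang et al., 2008; Shen et al., 2020; Aronow & Lopatto, 2026), where the results concern rates. Griliches & Hausman (1986) used covariates from other periods as instruments against measurement error, and Mikusheva et al. (2026) construct exactly centred instruments of this kind under specified exclusion restrictions. Our covariates are strictly exogenous, so the need for instruments comes from roughness alone.

## 2. The model and the two bounds

There are $n$ independent subjects, each seen at $m\geqslant2$ random times $T_i=(T_{i1},\ldots,T_{im})$ in $[0,1]$, with $m$ fixed. We observe
$$
X_{ij}=\varphi(T_{ij})+U_{ij},\qquad Y_{ij}=X_{ij}^{\rm T}\beta+\theta(T_{ij})+\epsilon_{ij},\tag{1}
$$
where $X_{ij}\in\mathbb R^p$. We drop $i$ for a generic subject, stack the $U_j$ into $U\in\mathbb R^{mp}$, and write $F$ for the law of $(T,U,\epsilon)$. The times are noninformative for both processes: $E(U\mid T)=0$, $E(\epsilon\mid T,U)=0$, and the matrices $\Sigma={\rm cov}(\epsilon\mid T,U)$ and $\Omega={\rm cov}(U\mid T)$ have entries and $p\times p$ blocks
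$$
\Sigma_{jk}=\mathcal R_0(T_j,T_k)+\sigma_1^2(T_j)1(j=k),\qquad
\Omega_{jk}=\mathcal C_0(T_j,T_k)+\Lambda(T_j)1(j=k).\tag{2}
$$
The first of these is the covariance model of Li (2011). Write $\sigma^{jk}$ for the entries of $\Sigma^{-1}$.

The assumptions in the Appendix require a symmetric, positive, Lipschitz density for $T$, bounded covariances, an error nugget $\sigma_1^2$ bounded away from zero, a nondegenerate covariate and slightly more than four moments. The covariance functions need not be smooth. We call $F$ Gaussian if $(U,\epsilon)$ is normal given $T$.

For $0<\alpha\leqslant1$, let $\|g\|_{(\alpha)}=\sup|g|+\sup_{s\ne t}|g(s)-g(t)|/|s-t|^\alpha$. Given $\alpha,\gamma\in(0,1]$ and $L>0$, the parameter space is
$$
\Theta=\{\vartheta=(\beta,\theta,\varphi):\ |\beta|\leqslant L,\ \|\theta\|_{(\alpha)}\leqslant L,\ \|\varphi\|_{(\gamma)}\leqslant L\}.
$$
A point is *smooth* if $\theta$ and $\varphi$ are Lipschitz, and *interior* if the three inequalities are strict. Let $\ell\geqslant0$ be a bounded, continuous, symmetric loss with convex sublevel sets, and put
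$$
\mathcal M_n=\inf_{\hat\beta}\sup_{\vartheta\in\Theta}E_\vartheta\,\ell\{n^{1/2}(\hat\beta-\beta)\},\qquad \bar\ell(A)=E\,\ell\{N(0,A^{-1})\}.
$$
The law $F$ is fixed, and estimators in the infimum may depend on it.

In model (1), equation (10) of Li (2011) is solved by $\varphi$ itself. The efficient score and information are therefore
$$
\widetilde S=\sum_{j,k}\sigma^{jk}U_k\epsilon_j,\qquad \widetilde A=E(\widetilde S\widetilde S^{\rm T}).
$$
An estimator is *efficient at* $\vartheta$ if $n^{1/2}(\hat\beta-\beta)=\widetilde A^{-1}n^{-1/2}\sum_i\widetilde S_i+o_p(1)$ under $\vartheta$.

A *weight* is a bounded measurable $mp\times mp$ matrix function $B$ of $T$, with $p\times p$ blocks $B_{jk}$. Define
$$
S_B=\sum_{j,k}B_{jk}(T)U_k\epsilon_j,\qquad \bar B(t)=\frac1m\sum_{j}E\{B_{jj}(T)\mid T_j=t\},
$$
and call $B$ *balanced* if $\bar B=0$ almost everywhere. To see why this matters, suppose that smoothing leaves rapidly oscillating remainders $r$ and $s$ of $\varphi$ and $\theta$. Products $r(T_k)s(T_j)$ with $j\neq k$ average out. Those with $j=k$ give the estimating function a bias $mE\{\bar B(T_1)r(T_1)s(T_1)\}$, which vanishes for a balanced weight.

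Let $\mathcal G$ be the closure in $L^2(F)$ of $\{S_B:B\text{ balanced}\}$, and let $S_*$ be the orthogonal projection of $\widetilde S$ on $\mathcal G$. The second information matrix is
$$
A_*=E(S_*S_*^{\rm T}).\tag{3}
$$
Both $\widetilde A$ and $A_*$ depend on $F$ only through (2) and the law of $T$.

## 3. The estimators

### 3·1. *Stage 1: pilot residuals*

The first $n_0=\lceil n/\log n\rceil$ subjects form a pilot sample. Divide $[0,1]$ into $\lceil n^{1/4}\rceil$ equal bins, and subtract the pilot bin averages from $X_{ij}$ and $Y_{ij}$. Denote the centred covariates by $\hat U_{ij}$. Regress the centred responses on them by ordinary least squares, and denote the residuals by $\hat\epsilon_{ij}$.

### 3·2. *Stage 2: nonparametric estimation of the weights*

Let $J$ be the largest power of two not exceeding $\log n$. Let $\mathcal B_n$ consist of the weights that are constant on each of the $J^m$ grid cubes of side $1/J$ and have operator norm at most $J^{1/4}$. For a weight $B$, let $\check B(t)$ be the average of $B_{jj}(T_i)$ over the pilot visits $(i,j)$ in the same bin of length $1/J$ as $t$. Put
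$$
\hat Q(B)=\frac1{n_0}\sum_{i\leqslant n_0}\bigg\{\Big|\sum_{j,k}B_{jk}(T_i)\hat U_{ik}\hat\epsilon_{ij}\Big|^2-2\hat U_i^{\rm T}B(T_i)\hat U_i\bigg\}.
$$
Let $\widetilde B$ minimize $\hat Q$ over $\mathcal B_n$, and let $B_*$ minimize it over $\{B\in\mathcal B_n:\check B=0\}$. Both problems are convex. Young & Shah (2024) also choose weights through an empirical variance criterion.

### 3·3. *Stage 3: the final estimators*

Index the visits of the remaining subjects by $u,v$. Given a weight $B$, set $b_{uv}=B_{jk}(T_i)$ if $u=(i,j)$ and $v=(i,k)$, and set $b_{uv}=0$ for different subjects.

Let $K$ be the largest power of two not exceeding $n/(\log n)^3$. Divide $[0,1]$ into equal bins $I_1,\ldots,I_K$, containing $N_1,\ldots,N_K$ visits. Let $M$ be the projection that removes bin averages, so that $M_{uv}=1(u=v)-N_l^{-1}$ for $u,v\in I_l$ and $M_{uv}=0$ for different bins. With $\dot X=MX$ and $\dot Y=MY$, solve
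$$
\sum_{u,v}b_{uv}\dot X_v(\dot Y_u-\dot X_u^{\rm T}\beta)=0.\tag{4}
$$
The estimator $\widetilde\beta$ uses $B=\widetilde B$. The estimator $\hat\beta_*$ uses $B=B_*$, after replacing $b_{uu}$ by $b_{uu}-d_l$ for $u\in I_l$, where
$$
d_l=(N_l-1)^{-1}\sum_{u,v\in I_l}M_{uv}b_{uv}.\tag{5}
$$
An estimator is set to zero whenever it is undefined.

### 3·4. *Choosing between the two estimators*

Let $O_i=(X_{i1}^{\rm T},Y_{i1})^{\rm T}$. For $k$ a power of two, let $\chi_{k1},\ldots,\chi_{kk}$ be the orthonormal Haar wavelets with supports of length $1/k$, and put
$$
\hat q_k=\frac1{n_0(n_0-1)}\sum_{i\ne i'\leqslant n_0}O_i^{\rm T}O_{i'}\sum_{l=1}^k\chi_{kl}(T_{i1})\chi_{kl}(T_{i'1}),\qquad \tau_k=\frac{k^{1/2}(\log n)^2}{n}.
$$
Define $\hat\beta_{\rm ad}=\widetilde\beta$ if $\hat q_k\leqslant\tau_k$ for all such $k$ in $[K,n^2]$, and $\hat\beta_{\rm ad}=\hat\beta_*$ otherwise. Statistics of this form estimate quadratic functionals (Laurent, 1996), and Liu et al. (2020) use related ones to detect bias in semiparametric estimators. None of our three estimators uses $F$, $\alpha$, $\gamma$ or $L$.

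## 4. Asymptotic theory

Whether $A_*$ differs from $\widetilde A$ depends on how well the covariate at one visit can be interpolated from the other visits. We consider two cases.

*Condition* 1. The matrix $\Omega$ is almost surely invertible and $E\|\Omega^{-1}\|<\infty$.

*Condition* 2. For some constant $C$, $E(|U_1-U_2|^2\mid T)\leqslant C|T_1-T_2|$.

Condition 1 holds whenever the covariate nugget $\Lambda$ is uniformly positive definite. Under it, write $V=\Omega^{-1}U$, with blocks $V_j$, and write $\Omega^{jk}$ for the blocks of $\Omega^{-1}$. Condition 2 holds when $U$ is sampled without noise from a Brownian or smoother process.

**Proposition 1.** *Suppose that the assumptions in the Appendix hold.*

(i) *For $a\in\mathbb R^p$, $A_*a=0$ if and only if $\mathcal C_0(s,t)a=0$ for almost all $(s,t)$.*

(ii) *Under Condition 1, $\widetilde A-A_*$ is positive definite and*
$$
S_*=\sum_{j,k}\sigma^{jk}\{U_k-c_*(T_k)V_k\}\epsilon_j .
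$$
*Here $c_*$ is the almost everywhere unique $p\times p$ matrix function $c$ with $E|c(T_1)V_1|^2<\infty$ that solves*
$$
\sum_{k=1}^mE\{\sigma^{1k}c(T_k)\Omega^{k1}\mid T_1=t\}=E(\sigma^{11}\mid T_1=t)\,I_p.\tag{6}
$$

(iii) *Under Condition 2, $S_*=\widetilde S$ and $A_*=\widetilde A$.*

Separating the term $k=1$ shows that (6) is an integral equation of the second kind. Unlike the equation for the usual bound, it involves the precision matrix of the covariate. We next give the upper bounds.

**Proposition 2.** *Suppose that the assumptions in the Appendix hold. The following limits in distribution hold along every sequence $\vartheta_n\in\Theta$.*

(i) *If $\alpha+\gamma>1/2$, then $n^{1/2}(\widetilde\beta-\beta)\to N(0,\widetilde A^{-1})$.*

(ii) *If $A_*$ is nonsingular, then $n^{1/2}(\hat\beta_*-\beta)\to N(0,A_*^{-1})$ for all $\alpha,\gamma\in(0,1]$.*

Our main result is that, under Condition 1, the loss in part (ii) cannot be avoided below the threshold.

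**Proposition 3.** *Suppose that the assumptions in the Appendix hold and that $F$ is Gaussian. Then $\liminf\mathcal M_n\geqslant\bar\ell(\widetilde A)$. Suppose further that Condition 1 holds and $\alpha+\gamma<1/2$. If $A_*$ is nonsingular, then*
$$
\liminf_{n\to\infty}\mathcal M_n\geqslant\bar\ell(A_*).
$$
*If $A_*$ is singular, no estimator is root-$n$ consistent uniformly over $\Theta$.*

The first assertion is the classical bound. Together, Propositions 2 and 3 show that for Gaussian $F$ satisfying Condition 1, with $A_*$ nonsingular,
$$
\lim_{n\to\infty}\mathcal M_n=
\begin{cases}\bar\ell(\widetilde A),&\alpha+\gamma>1/2,\\[2pt] \bar\ell(A_*),&\alpha+\gamma<1/2.\end{cases}\tag{7}
$$
For Gaussian $F$ satisfying Condition 2, the limit is $\bar\ell(\widetilde A)$ for all $\alpha,\gamma\in(0,1]$.

The proof of Proposition 3 uses only an arbitrarily small Hölder neighbourhood of any smooth interior point. At $\vartheta=0$ it uses only infinitely differentiable functions. Assuming that second derivatives exist, as Li (2011) does for his pointwise limit, therefore does not remove the loss in uniform risk.

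One might hope to incur this loss only when the functions are actually rough. Whether that is possible depends on a second threshold.

**Proposition 4.** *Suppose that the assumptions in the Appendix hold and $\alpha+\gamma<1/2$.*

(i) *If $\max(\alpha,\gamma)>1/4$ and $A_*$ is nonsingular, then $\hat\beta_{\rm ad}$ is efficient at every smooth point, and*
$$
\limsup_{n\to\infty}\ \sup_{\Theta}E_\vartheta\,\ell\{n^{1/2}(\hat\beta_{\rm ad}-\beta)\}\leqslant\bar\ell(A_*).
$$

(ii) *If $\max(\alpha,\gamma)<1/4$, $F$ is Gaussian and $E\|\Omega^{-1}\|^2<\infty$, then any estimator that is efficient at one smooth interior point satisfies, for every $C>0$,*
$$
\sup_\Theta{\rm pr}_\vartheta(n^{1/2}|\hat\beta-\beta|>C)\to1.
$$

Part (ii) applies to every estimator that is asymptotically equivalent at such a point to the efficient profile estimator, however its covariance is estimated.

## 5. Examples and remaining cases

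### 5·1. *Random intercepts*

Let $p=1$ and $m=2$. Suppose that the errors and the covariate have unit variances and constant within-subject correlations $\rho\in[0,1)$ and $r\in(0,1)$. Then (6) has the constant solution $c_*=(1-r^2)/(1+\rho r)$, and
$$
S_*=\frac{r(U_2\epsilon_1+U_1\epsilon_2)}{1+\rho r},\qquad
\widetilde A^{-1}=\frac{1-\rho^2}{2(1-\rho r)},\qquad A_*^{-1}=\frac{1+\rho r}{2r^2}.
$$
For $\rho=3/4$ and $r=1/2$, the minimax variance in (7) jumps from $0{\cdot}35$ to $2{\cdot}75$. As $\rho\to1$ the usual bound tends to zero while the second bound increases, so their ratio is unbounded. Below the threshold the optimal instrument is the covariate at the other visit, whatever the value of $\rho$, and modelling the error covariance brings no gain.

### 5·2. *Covariates without a nugget effect*

Let $p=1$, $\Lambda=0$ and $\mathcal C_0(s,t)=\exp(-|s-t|^\kappa)$, with $0<\kappa\leqslant2$. Condition 2 holds for $\kappa\geqslant1$. For $\kappa<1$, Pólya's representation of a convex correlation function gives
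$$
\exp(-|t|^\kappa)=\int_0^\infty(1-|t|/w)_+\,dG(w),\qquad G(w)=1-(1+\kappa w^\kappa)\exp(-w^\kappa).
$$
Let $\delta$ be the smallest gap between a subject's visits. Each triangular kernel is positive semidefinite, and those with $w\leqslant\delta$ give the identity matrix. Hence $\|\Omega^{-1}\|\leqslant1/G(\delta)\leqslant C\delta^{-\kappa}$, and Condition 1 holds. For Gaussian $F$ and $\alpha+\gamma<1/2$, the usual bound is thus uniformly attainable in this family if and only if $\kappa\geqslant1$.

### 5·3. *Remaining cases*

We have not settled the boundaries $\alpha+\gamma=1/2$ in (7) and $\max(\alpha,\gamma)=1/4$ in Proposition 4, and we have not treated nonlinear links. For covariates satisfying neither condition, Proposition 2 applies, but we do not prove that part (ii) is sharp. The tuning sequences in §3 were chosen to establish attainability, and we make no claim about finite-sample performance.

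## Appendix

### *Assumptions and notation*

*Assumption* A1. The density $f$ of $T$ on $[0,1]^m$ is symmetric in its arguments, Lipschitz and strictly positive. Its one-dimensional marginal is $f_1$.

*Assumption* A2. We have $E(\epsilon\mid T,U)=0$, and $\Sigma$ is given by (2), where $\mathcal R_0$ is a bounded measurable covariance function and $\sigma_1^2$ is bounded away from zero and infinity.

*Assumption* A3. We have $E(U\mid T)=0$, and $\Omega$ is given by (2), where $\mathcal C_0$ is a bounded measurable matrix covariance function and $\Lambda$ is bounded and positive semidefinite. The matrix $E(U_1U_1^{\rm T})$ is nonsingular.

*Assumption* A4. For some $\delta_0>0$, $E(|U|^{4+\delta_0}+|\epsilon|^{4+\delta_0})<\infty$.

We write $|\cdot|$ for the Euclidean norm of a vector or array, $\|\cdot\|$ and $\|\cdot\|_{\rm F}$ for the operator and Frobenius norms, and $\|\cdot\|_2$ for the norm of $L^2(F)$ or $L^2[0,1]$. An estimated weight is held fixed inside $\|\cdot\|_2$. In the upper bounds, all orders are uniform over $\Theta$.

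### *Proof of Proposition 1*

For a square-integrable function $Z$ of $(T,U)$ with blocks $Z_k\in\mathbb R^p$, put $\langle Z\rangle=\sum_{j,k}\sigma^{jk}Z_k\epsilon_j$. By Assumption A2, $\|\langle Z\rangle\|_2^2\asymp E|Z|^2$ and
$$
E(S_B\langle Z\rangle^{\rm T})=E\sum_{j,k}B_{jk}U_kZ_j^{\rm T},\qquad
E(\langle Z\rangle\langle Z'\rangle^{\rm T})=E\sum_{j,k}\sigma^{jk}Z_kZ_j'^{\rm T}.\tag{A1}
$$
The space $\mathcal G$ is closed under multiplication by constant matrices. Thus $E\{S(\widetilde S-S_*)^{\rm T}\}=0$ for all $S\in\mathcal G$. In particular, $A_*=E(S_*\widetilde S^{\rm T})$ and $\widetilde A-A_*={\rm var}(\widetilde S-S_*)$.

(i) It follows that $A_*a=0$ if and only if
$$
E(S_B\widetilde S^{\rm T})a=E\sum_{j,k}B_{jk}\Omega_{kj}a=0
$$
for all balanced $B$. The diagonal terms sum to zero, because $\Omega_{jj}$ is the same function of $T_j$ for every $j$. The off-diagonal blocks of $B$ are unrestricted and $f>0$, which gives the assertion.

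(ii) Every $S_B$, including $\widetilde S$, has the form $\langle\Phi(T)V\rangle$. Since $E|\Phi V|^2=E\|\Phi\Omega^{-1/2}\|_{\rm F}^2$, the square-integrable variables of this form make up a closed space. Hence $\widetilde S-S_*=\langle\Phi V\rangle$ for some $\Phi$, and $E\|\Phi\|_{\rm F}^2<\infty$ because $\Omega$ is bounded. As $E(UV^{\rm T}\mid T)=I$, (A1) gives $E\,{\rm tr}(B\Phi^{\rm T})=0$ for all balanced $B$.

For this inner product, $\mathcal PB={\rm diag}\{\bar B(T_1),\ldots,\bar B(T_m)\}$ is the orthogonal projection on the functions of the form ${\rm diag}\{c(T_j)\}$. Since $B-\mathcal PB$ is balanced for every weight $B$, we get $\Phi=\mathcal P\Phi$. Writing
$$
D_c=\sum_{j,k}\sigma^{jk}c(T_k)V_k\epsilon_j,
$$
we have shown that $\widetilde S-S_*=D_{c_*}$ for some $c_*$ with $E|c_*(T_1)V_1|^2<\infty$.

Condition 1 gives $E|V|^2<\infty$. Truncation, followed by bounded almost everywhere approximation, then shows that every square-integrable $D_c$ is an $L^2$ limit of variables $D_{c'}$ with $c'$ continuous. For bounded $c'$, (A1) gives $E(S_BD_{c'}^{\rm T})=mE\{\bar B(T_1)c'(T_1)^{\rm T}\}$, so all the $D_c$ are orthogonal to $\mathcal G$. Therefore $D_{c_*}$ is the projection of $\widetilde S$ on the space of the $D_c$. By (A1) and symmetry,
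$$
E\{(\widetilde S-D_c)D_{c'}^{\rm T}\}=mE\Big[\Big\{\sigma^{11}I_p-\sum_k\sigma^{1k}c(T_k)\Omega^{k1}\Big\}c'(T_1)^{\rm T}\Big],
$$
so (6) characterizes this projection. The solution is unique because $D_c=0$ forces $c=0$ almost everywhere.

Finally, if $a^{\rm T}(\widetilde A-A_*)a=0$, then $a^{\rm T}\widetilde S=a^{\rm T}S_*$ is uncorrelated with $D_{I_p}$. But $E(\widetilde SD_{I_p}^{\rm T})=E({\rm tr}\,\Sigma^{-1})I_p$, so $a=0$.

(iii) Let $w(t)=E(\sigma^{11}\mid T_1=t)$ and $e_\delta(t)=E\{(|T_1-T_2|+\delta)^{-1}\mid T_1=t\}$. By Assumption A1, $e_\delta(t)\asymp\log(1/\delta)$ uniformly in $t$ as $\delta\to0$. The variable
$$
\widetilde S-\frac{m\,w(T_1)}{e_\delta(T_1)}\,\frac{(U_1-U_2)\epsilon_1}{|T_1-T_2|+\delta}
$$
equals $S_B$ for a balanced $B$. Under Condition 2, the subtracted term has squared norm at most $C\{\log(1/\delta)\}^{-2}E(|T_1-T_2|+\delta)^{-1}$, which tends to zero. Hence $\widetilde S\in\mathcal G$. □

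### *Proof of Proposition 2*

**Lemma A1.** *The quantities $\|S_{\widetilde B}-\widetilde S\|_2$, $\|S_{B_*}-S_*\|_2$ and $\sup_t\|\bar B_*(t)\|$ are $o_p(1)$.*

*Proof.* With probability tending to one, every Stage 1 bin contains of order $n_0n^{-1/4}$ visits. Conditioning on the times shows that the largest bin average of $U$ or $\epsilon$ is $O_p(n^{1/4}n_0^{-1/2})$ in norm. Within a bin, $\theta$ and $\varphi$ vary by $O\{n^{-\min(\alpha,\gamma)/4}\}$. Thus, for some $\eta>0$, the least squares coefficient has error $O_p(n^{-\eta})$, and
$$
\max_{i,j}|\hat U_{ij}-U_{ij}|+\max_{i,j}\frac{|\hat\epsilon_{ij}-\epsilon_{ij}|}{1+|U_{ij}|}=O_p(n^{-\eta}).
$$

By (A1), the population version of $\hat Q$ is $Q(B)=\|S_B-\widetilde S\|_2^2-{\rm tr}\,\widetilde A$. Both are quadratic polynomials in the values of $B$, with $O(J^m)$ coefficients. Each coefficient of $\hat Q$ is an average of a cube indicator times a product of at most four residuals. By the last display, Assumption A4 and the von Bahr–Esseen inequality, the errors in the coefficients sum to $O_p(J^mn^{-\eta'})$ for some $\eta'>0$. Hence
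$$
\sup_{\mathcal B_n}|\hat Q-Q|=O_p(J^{m+1/2}n^{-\eta'})=o_p(1).\tag{A2}
$$

If $B$ is constant on the cubes, then $\bar B(t)$ is an average of values of the $B_{jj}$ with coefficients $m^{-1}{\rm pr}(T\in\text{cube}\mid T_j=t)$. By Assumption A1, conditioning instead on the bin containing $t$ changes these coefficients by $O(J^{-1})$ in total. Substituting pilot frequencies changes them by a further $O_p(J^{m+1}n_0^{-1/2})$. Thus, simultaneously for all such $B$,
$$
\sup_t\|\check B(t)-\bar B(t)\|\leqslant O_p(J^{-1})\sup\|B\|.\tag{A3}
$$
In particular, $\sup_t\|\bar B_*(t)\|=O_p(J^{-3/4})$. So $S_{B_*}$ is within $o_p(1)$ of $S_{B_*-\mathcal PB_*}\in\mathcal G$.

Fix a balanced $B$, and let $B_J$ be its average over each cube. Then $B_J\to B$ and $\bar B_J\to0$ in $L^2$. The weight $B_J-{\rm diag}\{\check B_J(T_j)\}$ is feasible in the constrained problem for large $n$, and by (A3) its $L^2$ distance from $B$ is $o_p(1)$. Now (A2) gives
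$$
\|S_{B_*}-\widetilde S\|_2\leqslant\|S_B-\widetilde S\|_2+o_p(1).
$$
Taking $S_B$ arbitrarily close to $S_*$ and applying Pythagoras' theorem to $S_{B_*-\mathcal PB_*}$ yields $\|S_{B_*}-S_*\|_2=o_p(1)$. For $\widetilde B$, use (A2) and the cube averages of $\Sigma^{-1}\otimes I_p$. □

Let $\Pi$ denote Lebesgue averaging over the Stage 3 bins, and put
$$
\Delta_n=\sum_{l=1}^K\Big|\int_{I_l}(\varphi-\Pi\varphi)(\theta-\Pi\theta)\,dt\Big|.
$$

**Lemma A2.** *We have*
$$
n^{1/2}(\widetilde\beta-\beta)=\widetilde A^{-1}n^{-1/2}\sum_{i>n_0}\widetilde S_i+O_p(n^{1/2}J^{1/4}\Delta_n)+o_p(1).
$$
*If $A_*$ is nonsingular, then $n^{1/2}(\hat\beta_*-\beta)=A_*^{-1}n^{-1/2}\sum_{i>n_0}S_{*i}+o_p(1)$.*

*Proof.* Let $(B,S,A)$ stand for $(\widetilde B,\widetilde S,\widetilde A)$ or $(B_*,S_*,A_*)$. All expectations are conditional on the pilot sample.

By Bernstein's inequality, $N_l\asymp n/K$ for all $l$ with probability tending to one. Before the correction (5), $\sum_{u\in I_l}b_{uu}$ is a sum over subjects of independent terms. These are bounded by $mJ^{1/4}$, and have second moment $O(J^{1/2}/K)$ and mean $m\int_{I_l}\bar Bf_1$. For $B=B_*$, Bernstein's inequality and Lemma A1 therefore give
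$$
\max_l\|d_l\|=o_p(1)+O_p\{J^{1/4}(K\log n/n)^{1/2}\}=o_p(1).
$$
From now on $b$ is the block matrix used in (4), corrected or not. Its operator norm is $O(J^{1/4})$.

Put $r_u=(\varphi-\Pi\varphi)(T_u)$ and $s_u=(\theta-\Pi\theta)(T_u)$, so that $|r_u|\leqslant LK^{-\gamma}$, $|s_u|\leqslant LK^{-\alpha}$ and $\dot X=MU+Mr$. With $w=Mb\dot X$, the solution $\hat\beta$ of (4) satisfies
$$
\Big(\sum_uw_u\dot X_u^{\rm T}\Big)(\hat\beta-\beta)=\sum_uw_u\epsilon_u+\sum_uw_us_u.\tag{A4}
$$

Let $w^0_{ij}=\sum_kB_{jk}(T_i)U_{ik}$. The projection $I-M$ has rank at most $K$. Given the times, $|(I-M)U|^2$ and $|(I-M)w^0|^2$ thus have expectations $O(K)$ and $O(J^{1/2}K)$. It follows that
$$
|\dot X-U|^2=O_p(K+nK^{-2\gamma}),\qquad |w-w^0|^2=o_p(n).
$$
Also $|w^0|^2=O_p(n)$ by Lemma A1. The matrix in (A4), divided by $n$, is therefore $n^{-1}\sum_uw_u^0U_u^{\rm T}+o_p(1)$. The latter average has variance $O(J^{1/2}/n)$, and by (A1) and Lemma A1 its mean is $A+o_p(1)$.

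Conditioning on the times and covariates gives $\sum_u(w_u-w^0_u)\epsilon_u=o_p(n^{1/2})$. Lemma A1 gives $\sum_uw_u^0\epsilon_u=\sum_{i>n_0}S_i+o_p(n^{1/2})$.

In the last sum of (A4), the part that is linear in $U$ has, given the times, mean zero and variance $O(J^{1/2}|s|^2)=o(n)$. What remains is
$$
R_n=\sum_{u,v}\pi_{uv}r_vs_u,\qquad \pi=(M\otimes I_p)\,b\,(M\otimes I_p),
$$
which depends only on the times. Replace $f$ by its averages over the grid cubes of side $1/K$. By Assumption A1, the squared Hellinger distance between the two laws of all the times is $O(n/K^2)=o(1)$, so it suffices to bound $R_n$ under the new law.

Condition on the bin of every visit. This fixes $\pi$, because the Stage 3 bins refine those of Stage 2. The times are now independent and uniform in their bins, so the pairs $(r_u,s_u)$ are independent with mean zero. The variance of $R_n$ is
$$
O(\|\pi\|_{\rm F}^2K^{-2\alpha-2\gamma})=O(nJ^{1/2}K^{-2\alpha-2\gamma})=o(n),
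$$
and its mean is
$$
\sum_l\Big(\sum_{u\in I_l}\pi_{uu}\Big)K\int_{I_l}(\varphi-\Pi\varphi)(\theta-\Pi\theta)\,dt.
$$
Since $M^2=M$, we have $\sum_{u\in I_l}\pi_{uu}=\sum_{u,v\in I_l}M_{uv}b_{uv}$. This is exactly zero after the correction (5). Without the correction it is $O(J^{1/4}N_l)$, and the mean is $O_p(nJ^{1/4}\Delta_n)$. □

As $\Delta_n\leqslant L^2K^{-\alpha-\gamma}$, Proposition 2 follows from Lemma A2 and the central limit theorem. □

### *Proof of Proposition 3*

We use the Hájek–Le Cam theorem in the following form (van der Vaart & Wellner, 1996, Theorem 3.11.5). Suppose that a sequence of experiments $(Q_h:h\in\mathbb R^p)$ satisfies, under $Q_0$,
$$
\log(dQ_h/dQ_0)=h^{\rm T}W_n-h^{\rm T}Ah/2+o_p(1),\qquad W_n\to N(0,A),\tag{A5}
$$
with $A$ nonsingular. Then, for any statistics $\hat h_n$, the supremum over finite sets $\mathcal H$ of $\liminf_n\max_{h\in\mathcal H}E_{Q_h}\ell(\hat h_n-h)$ is at least $\bar\ell(A)$.

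Fix a smooth interior point $\vartheta_0=(\beta_0,\theta_0,\varphi_0)$. The submodel $(\beta_0+n^{-1/2}h,\ \theta_0-n^{-1/2}h^{\rm T}\varphi_0,\ \varphi_0)$ is a Gaussian linear regression on $U$ and satisfies (A5) with $A=\widetilde A$. This gives the first assertion. Now assume Condition 1 and $\alpha+\gamma<1/2$.

*Step 1: the prior.* Fix a continuous $p\times p$ matrix function $c$. Choose $\eta>0$ with $(1+\eta)(\alpha+\gamma)+2\eta<1/2$, and set
$$
\nu=\lceil n^{1+\eta}\rceil,\qquad a_n=n^{-(1+\eta)\gamma-\eta},\qquad b_n=n^{-(1+\eta)\alpha-\eta}.
$$
Take an infinitely differentiable $\psi$ supported on $[-1,1]$ with $\sum_{k\in\mathbb Z}\psi^2(t-k)=1$, and put $\psi_k(t)=\psi(\nu t-k)$ for $k=0,\ldots,\nu$. Let $(\xi_k,\zeta_k)\in\mathbb R^p\times\mathbb R$ be independent centred normal vectors with
$$
{\rm var}(\xi_k)=a_n^2I_p,\qquad {\rm var}(\zeta_k)=b_n^2,\qquad E(\zeta_k\xi_k^{\rm T})=-n^{-1/2}h^{\rm T}c(k/\nu).
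$$
For each $h$ these exist when $n$ is large, since $n^{1/2}a_nb_n\to\infty$. Put
$$
\beta=\beta_0+n^{-1/2}h,\qquad \varphi=\varphi_0+\sum_k\xi_k\psi_k,\qquad \theta=\theta_0-n^{-1/2}h^{\rm T}\varphi_0+\sum_k\zeta_k\psi_k.
$$
The two random sums have Hölder norms $O_p\{a_n\nu^\gamma(\log n)^{1/2}\}$ and $O_p\{b_n\nu^\alpha(\log n)^{1/2}\}$, both $o_p(1)$. The prior probability of $\Theta$ therefore tends to one. Let $\bar P_h$ be the resulting mixture law of the data.

*Step 2: the mixture law.* Let $u,v$ now run over the visits of all $n$ subjects, and let $\boldsymbol\Sigma$ and $\boldsymbol\Omega$ be the block diagonal covariance matrices of the whole sample. Put $x_u=X_u-\varphi_0(T_u)$ and $y_u=Y_u-X_u^{\rm T}\beta_0-\theta_0(T_u)$, so that
$$
x_u=U_u+\sum_k\xi_k\psi_k(T_u),\qquad y_u=n^{-1/2}h^{\rm T}x_u+\sum_k\zeta_k\psi_k(T_u)+\epsilon_u.
$$
Define
$$
H_{uv}=\sum_k\psi_k(T_u)\psi_k(T_v),\qquad G_{uv}=\sum_kc(k/\nu)\psi_k(T_u)\psi_k(T_v),
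$$
$$
\Gamma=\boldsymbol\Omega+a_n^2H\otimes I_p,\qquad \Xi=\boldsymbol\Sigma+b_n^2H,\qquad z=x-G\Gamma^{-1}x.
$$
Given the times, $(x,y)$ is normal and $x\sim N(0,\Gamma)$, so the law of $(T,x)$ does not depend on $h$. Given $(T,x)$, the vector $y$ is normal with means $n^{-1/2}h^{\rm T}z_u$ and covariance $\Xi-\Psi$, where
$$
\Psi=n^{-1}(I\otimes h^{\rm T})G\Gamma^{-1}G^{\rm T}(I\otimes h).
$$

Call two distinct visits neighbours if their times differ by at most $2/\nu$. Off-diagonal entries of $H$ and blocks of $G$ are bounded, and vanish except for neighbours. Also $H_{uu}=1$, and $G_{uu}-c(T_u)\to0$ uniformly. A given visit has a neighbour with probability $O(n/\nu)=o(1)$. The probability that some interval of length $4/\nu$ contains visits from $q$ different subjects is $O\{\nu(n/\nu)^q\}$, which tends to zero for a large fixed $q$. Hence $\|H\|+\|G\|=O_p(1)$.

By Condition 1, ${\rm tr}\,\boldsymbol\Omega^{-1}=O_p(n)$ and $\|\boldsymbol\Omega^{-1}\|=\max_i\|\Omega_i^{-1}\|=o_p(n)$. Since $\Gamma^{-1}\leqslant\boldsymbol\Omega^{-1}$, we obtain $\|\Psi\|_{\rm F}^2\leqslant\|\Psi\|\,{\rm tr}\,\Psi=o_p(1)$. Let $Q_h$ be the law obtained from $\bar P_h$ by omitting $\Psi$. The eigenvalues of $\Xi$ are bounded away from zero, so the conditional Kullback–Leibler divergence between the two laws is $o_p(1)$. Their total variation distance thus tends to zero.

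The new experiment is an exact linear regression:
$$
\log(dQ_h/dQ_0)=h^{\rm T}W_n-h^{\rm T}A_nh/2,\qquad A_n=n^{-1}\sum_{u,v}(\Xi^{-1})_{uv}z_uz_v^{\rm T},
$$
where $W_n\sim N(0,A_n)$ given $(T,x)$ under $Q_0$.

*Step 3: the limiting information.* Let $G^0={\rm diag}\{c(T_u)\}$ and $z^0=U-G^0V$. Then
$$
z-z^0=(x-U)+G(V-\Gamma^{-1}x)-(G-G^0)V.
$$
The first term has expected squared norm $O(na_n^2)$. For the second, given the times, $V-\Gamma^{-1}x$ is centred with covariance $\boldsymbol\Omega^{-1}-\Gamma^{-1}$. With probability tending to one, $a_n\|H\|\leqslant1$, and then the trace of this matrix is at most
$$
\sum_i{\rm tr}\{\Omega_i^{-1}-(\Omega_i+a_nI)^{-1}\},
$$
which is $o_p(n)$ by dominated convergence. The third term has squared norm at most
$$
o(1)|V|^2+O_p(1)\sum_u|V_u|^2\,1(u\text{ has a neighbour}).
$$
This is $o_p(n)$, because $|V_u|^2$ is integrable and the event has probability $o(1)$.

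Thus $|z-z^0|^2=o_p(n)$. Since $\|\Xi^{-1}-\boldsymbol\Sigma^{-1}\|=o_p(1)$, the law of large numbers and (A1) give
$$
A_n\to A(c)={\rm var}(\widetilde S-D_c)
$$
in probability. So (A5) holds with $A=A(c)$. By the proof of Proposition 1(ii), $A(c)\geqslant A_*$, and $A(c)$ can be made arbitrarily close to $A_*$ with $c$ continuous.

*Step 4: conclusion.* The loss is bounded, so for each $h$ the maximum risk of $\hat\beta$ over $\Theta$ is at least $E_{Q_h}\ell\{n^{1/2}(\hat\beta-\beta_0)-h\}-o(1)$, uniformly in $\hat\beta$. If $A_*$ is nonsingular, the Hájek–Le Cam theorem gives $\liminf\mathcal M_n\geqslant\bar\ell\{A(c)\}$. Letting $A(c)\to A_*$ proves the bound.

If $A_*$ is singular, take any $C>0$ and $h$ with $A_*h=0$ and $|h|>2C$. We can make $h^{\rm T}A(c)h$ arbitrarily small, and with it the limiting total variation distance between $Q_h$ and $Q_0$. The two-point inequality then gives $\liminf\sup_\Theta{\rm pr}_\vartheta(n^{1/2}|\hat\beta-\beta|>C)\geqslant1/2$. □

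### *Proof of Proposition 4*

(i) Let $\mu=(\varphi^{\rm T},\varphi^{\rm T}\beta+\theta)^{\rm T}$, and let $P_k$ project on the span of $\chi_{k1},\ldots,\chi_{kk}$. Since $E(|O_i|^2\mid T_{i1})$ and $f_1$ are bounded, Hoeffding's decomposition gives
$$
E(\hat q_k)=q_k=\|P_k(\mu f_1)\|_2^2,\qquad {\rm var}(\hat q_k)\leqslant C(q_k/n_0+k/n_0^2).
$$
At a smooth point, $q_k=O(k^{-2})$, and Chebyshev's inequality gives ${\rm pr}(\hat q_k>\tau_k)=O\{(\log n)^{-2}\}$ for each of the $O(\log n)$ tested levels. So $\hat\beta_{\rm ad}=\widetilde\beta$ with probability tending to one. Efficiency follows from Lemma A2, since $\Delta_n=O(K^{-2})$ and $n_0=o(n)$.

For the uniform bound, split $\Theta$ into two parts. If $q_k>2\tau_k$ at some tested level, then
$$
{\rm pr}(\hat q_k\leqslant\tau_k)\leqslant C\{(n_0\tau_k)^{-1}+(\log n)^{-2}\}\to0,
$$
and the risk is $\bar\ell(A_*)+o(1)$ by Proposition 2.

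Otherwise $q_k\leqslant2\tau_k$ at all tested levels. Replacing $f_1$ by its midpoint value on the support of each $\chi_{kl}$ shows that
$$
\|P_k\mu\|_2\leqslant C(q_k^{1/2}+k^{-1})\leqslant C'\tau_k^{1/2}.
$$
As $|\beta|\leqslant L$, a bound of this order holds for both $\|P_k\varphi\|_2$ and $\|P_k\theta\|_2$. With $\omega=\max(\alpha,\gamma)>1/4$, at every level one of these two norms is at most $Lk^{-\omega}$ and the other is at most $L$. Parseval's identity in each bin now gives
$$
\Delta_n\leqslant\sum_{k\geqslant K}\|P_k\varphi\|_2\|P_k\theta\|_2\leqslant Cn^{-1/2}K^{1/4-\omega}\log n+Cn^{-2\omega},
$$
where the sum is over powers of two and the last term covers $k>n^2$.

Hence $n^{1/2}J^{1/4}\Delta_n\to0$, and both expansions in Lemma A2 have remainder $o_p(1)$. Their leading terms are independent of the pilot sample, which determines the choice of estimator. The risk is thus a convex combination of $\bar\ell(\widetilde A)$ and $\bar\ell(A_*)$, up to $o(1)$. By Anderson's inequality it is at most $\bar\ell(A_*)+o(1)$.

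(ii) Let $\hat\beta$ be efficient at the smooth interior point $\vartheta_0$, and let $P_0$ be the law of the data there. Fix $h$. Use the construction in the proof of Proposition 3 with $c=I_p$ and $a_n=b_n=\lambda n^{-1/4}$, where $\lambda^2>|h|$, and choose $\eta>0$ so that $(1+\eta)\max(\alpha,\gamma)<1/4$. The prior exists and concentrates on $\Theta$, and Steps 2 and 3 are unchanged.

Given the times, $(x,y)$ is centred normal under both $Q_0$ and $P_0$, with covariances ${\rm diag}(\Gamma,\Xi)$ and ${\rm diag}(\boldsymbol\Omega,\boldsymbol\Sigma)$. Using $t-\log(1+t)\leqslant t^2/2$ for $t\geqslant0$, the conditional Kullback–Leibler divergence of $Q_0$ from $P_0$ is at most
$$
\lambda^4n^{-1}\|H\|^2({\rm tr}\,\boldsymbol\Omega^{-2}+{\rm tr}\,\boldsymbol\Sigma^{-2})=O_p(1).
$$
Thus $\log(dQ_0/dP_0)$ is tight under $Q_0$, and $Q_0$ is contiguous to $P_0$. By (A5), so is $Q_h$. The expansion
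$$
n^{1/2}(\hat\beta-\beta_0)=\widetilde A^{-1}n^{-1/2}\sum_{u,v}(\boldsymbol\Sigma^{-1})_{uv}x_uy_v+o_p(1)
$$
therefore also holds under $Q_h$. Given $(T,x)$, the normalized sum is normal. By Step 3, its variance tends to $\widetilde A$ and its mean tends to $\widetilde Ah-E({\rm tr}\,\Sigma^{-1})h$. Under $Q_h$, and hence under $\bar P_h$,
$$
n^{1/2}(\hat\beta-\beta)\to N\{-E({\rm tr}\,\Sigma^{-1})\widetilde A^{-1}h,\ \widetilde A^{-1}\}.
$$
The prior probability of $\Theta$ tends to one and $|h|$ is arbitrary, which proves the assertion. □
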